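# Near-Optimal Dynamic Regret with a Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization (OCO) over a convex set in $\mathbb R^d$ that has asphericity $\kappa$ and is accessed through a separation oracle. Mhammedi (2024) obtained regret $\widetilde O(\sqrt{dT}+\kappa d)$ against a fixed comparator. We give a deterministic algorithm with regret $O(\sqrt{T(1+P)})+\widetilde O(d(1+P))$ against every sequence of comparators, where $P$ is the path length of the sequence. The first term is the optimal rate under exact projections, and $\kappa$ enters the second term only through a logarithm. A similar bound holds on every interval of rounds. The algorithm does not need to know $P$, and it uses at most $2T$ oracle calls and $\widetilde O(d^2T)$ arithmetic operations. It rests on a reduction that transfers any learner from a ball to the feasible set, at most doubles the gradient norms, and has an additive cost even when the comparator moves. We also prove a lower bound. For $\kappa\ge\sqrt d$ and horizons up to exponential in $d$, the minimax dynamic regret with $q\ge2\lceil\log_2T\rceil$ calls per round is $\min\{T,\sqrt{T(1+P)}+d(1+P)/q\}$ up to logarithmic factors.

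## 1 Introduction

In OCO, a learner repeatedly picks a point of a convex set $\mathcal K\subseteq\mathbb R^d$ and then pays a convex loss. When the environment changes, the natural benchmark is a moving comparator. Regret against such a benchmark is called *dynamic regret* (Zinkevich, 2003). With Euclidean projections onto $\mathcal K$, its optimal order is $\sqrt{T(1+P)}$, where $P$ is the distance that the comparator travels in $T$ rounds (Zhang et al., 2018).

Projections can be much more expensive than the rest of an update, which motivates the use of simpler oracles. With a constant number of linear optimizations per round, the best dimension-free regret is of order $T^{3/4}$ already for $P=0$ (Hazan and Kale, 2012; Weibel et al., 2026). A separation oracle allows $O(\kappa\sqrt T)$ (Mhammedi, 2022; Garber and Kretzu, 2022). Here the asphericity $\kappa=R/r$ compares the radii of a ball around $\mathcal K$ and a ball inside it. The main theorem of Mhammedi (2024) removes $\kappa$ from the leading term. For $G$-Lipschitz losses and a fixed comparator, it bounds the regret by
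$$5GR\sqrt{2dT\log(1+T/d)}+66\,GR\,\kappa d\log(1+T/d).\tag{1}$$

This bound has an extra factor $\sqrt d$ and does not cover moving comparators. For those, the best bound we know of is $O(\kappa\sqrt{T(1+P)})$, obtained by running the method of Zhang et al. (2018) inside Mhammedi's gauge reduction. A better static bound would not by itself close the gap: the usual restarting argument turns even $O(\sqrt T)$ static regret into a path term of order $T^{2/3}P^{1/3}$.

**Contributions.** We show that a separation oracle, used in place of projections, adds only $\widetilde O(d)$ regret at the start and $\widetilde O(d)$ per unit of comparator movement.

- Theorem 4.3 gives dynamic regret $O(\sqrt{T(1+P)})+\widetilde O(d(1+P))$ and a gradient-adaptive bound on every interval. It implies (1) up to a constant factor and needs two oracle calls per round on average.
- Theorem 3.5 is the main tool. It approximately projects an arbitrary sequence of points onto $\mathcal K$, so it can be combined with any learner on a ball.
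- Theorem 5.1 shows that the cost of $d$ per unit of movement is necessary when $\kappa\ge\sqrt d$. It also determines the benefit of a larger oracle budget.

*Table 1. Regret with $\widetilde O(1)$ separation calls per round, for $G=R=1$.*

| Source | Fixed comparator | Path length $P$ |
|---|---|---|
| Mhammedi (2022), combined with Zhang et al. (2018) | $O(\kappa\sqrt T)$ | $O(\kappa\sqrt{T(1+P)})$ |
| Mhammedi (2024), main theorem | $\widetilde O(\sqrt{dT}+\kappa d)$ | not covered |
| **Theorem 4.3** | $O(\sqrt T+d\log(2+\kappa/\sqrt d))$ | $O(\sqrt{T(1+P)})+\widetilde O(d(1+P))$ |

**Related works.** Our surrogate gradient comes from Cutkosky and Orabona (2018), whose reduction uses exact projections. The gauge reduction of Mhammedi (2022, 2024) avoids projections but multiplies gradient norms by up to order $\kappa$. The interval bounds of Garber and Kretzu (2022) and Lu et al. (2023) also have leading terms that depend on the inner radius. Wang et al. (2024) study moving comparators with a linear optimization oracle.

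Our internal models borrow from cutting-plane methods. Pruning cuts by leverage and counting the survivors with a determinant go back to Atkinson and Vaidya (1995) and Vaidya (1996). Gupta et al. (2026) analyze revocable rank-one updates through the updates that survive, as we do in Lemma 3.4. Obozov and Gasnikov (2026) attain optimal offline query complexity with quadratic work per iteration. These methods search for a fixed target. To follow a moving one, we combine a decay step with a hierarchy of models, in which each model pays for the decay of the next coarser one.

**Outline.** Section 2 gives the setting. Section 3 constructs the projection procedure, and Section 4 derives the regret bounds. Section 5 treats general oracle budgets and optimality. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and Notation

There are $T\ge2$ rounds. In round $t$, the learner plays $w_t\in\mathcal K$. The adversary then picks a convex function $f_t$, and the learner sees a subgradient $g_t\in\partial f_t(w_t)$. For an interval $I=\{t_1,\dots,t_2\}$ and comparators $u_t\in\mathcal K$, put
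$$\mathrm{Reg}_I=\sum_{t\in I}\langle g_t,w_t-u_t\rangle,\qquad P_I=\sum_{t=t_1+1}^{t_2}\|u_t-u_{t-1}\|,\qquad V_I=\sum_{t\in I}\|g_t\|^2.$$
Convexity gives $\sum_{t\in I}(f_t(w_t)-f_t(u_t))\le\mathrm{Reg}_I$. We write $\mathbb B(\rho)$ for the Euclidean ball of radius $\rho$ about the origin.

**Definition 2.1 (Separation oracle).** On input $x$, the oracle accepts if $x\in\mathcal K$. Otherwise it returns a vector $s$ with $\langle s,x\rangle>\langle s,u\rangle$ for all $u\in\mathcal K$.

Our assumptions are those of Mhammedi (2024).

**Assumption 2.1.** The set $\mathcal K$ is closed and convex, with $\mathbb B(r)\subseteq\mathcal K\subseteq\mathbb B(R)$ for known $r,R>0$.

**Assumption 2.2.** All subgradients satisfy $\|g_t\|\le G$ for a known $G>0$.

**Additional notation.** We rescale so that $G=R=1$ and $r=1/\kappa$, except in the statement of Theorem 4.3. Let
$$J=\lceil\log_2T\rceil,\qquad L=\big\lceil\log_2(1+\kappa/\sqrt d)\big\rceil .$$
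The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(\kappa dT)$. We write $\|v\|_H^2=v^\top Hv$. Running times count exact real operations, including square roots.

### 2.2 Online Projection

**Definition 2.2 (Online projection).** In each round, a procedure receives $y_t\in\mathbb B(1)$, outputs $w_t\in\mathcal K$ and $n_t\in\mathbb B(1)$, and then receives a weight $\alpha_t\in[0,1]$. Its error at $u\in\mathcal K$ is
$$\delta_t(u)=\|w_t-y_t\|+\langle n_t,u-y_t\rangle .$$

Suppose that $w_t$ is the exact projection of $y_t$, and that $n_t$ is the unit vector along $y_t-w_t$ (or zero if $y_t=w_t$). Then $\delta_t(u)=\langle n_t,u-w_t\rangle\le0$. We ask only that $\sum_t\alpha_t\delta_t(u_t)$ be small, so errors in different rounds may cancel.

## 3 Multiscale Online Projection

### 3.1 Models of the Feasible Set

A *model* consists of a center $\mu\in\mathbb R^d$ and $m\ge0$ rows $(a_i,p_i)\in\mathbb R^d\times\mathbb R$. The *empty* model has $\mu=0$ and no rows. For any model, define
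$$H=d\,\mathrm I+\sum_i a_ia_i^\top,\qquad \theta=d\mu+\sum_i p_ia_i,\qquad E=d\|\mu\|^2+\sum_i p_i^2,$$
and write $\|v\|_*=\|v\|_{H^{-1}}$. We call the model

- *valid* if $p_i\ge0$ and $p_i+\langle a_i,u-\mu\rangle\le1$ for all $i$ and all $u\in\mathcal K$;
- *ready* if it is valid and $p_i\ge1/4$ for all $i$;
- *bounded* if $\|\mu\|\le1$ and $p_i\le1$ for all $i$.

Each row of a valid model therefore records a halfspace containing $\mathcal K$. We measure progress by the potential
$$\Psi(u)=\langle\theta,\mu-u\rangle-\frac E2+\frac m{16}.$$
It is affine in $u$ with slope $-\theta$. Keeping $\theta$ small will limit the cost of comparator movement.

We use one model at each level $j\in\{1,\dots,J\}$, with parameters
$$\beta_j=2^{8-j},\qquad M_j=128\,d(j+L),\qquad \gamma_j=\frac1{128M_j},$$
$$\Theta_j=\frac1{\beta_j\gamma_j}=2^{j-1}M_j,\qquad \Lambda_j=d+\kappa^2\big(\Theta_j^2/d+M_j\big)^2 .$$

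**Algorithm 1 (Operations on the level-$j$ model).** The symbols $H$, $\theta$ and $\|\cdot\|_*$ always refer to the current model.

- **Shift**$(v)$. Add $H^{-1}v$ to $\mu$, and add $\langle a_i,H^{-1}v\rangle$ to each $p_i$.
- **Repair**. While some $p_i<1/4$, take a row with the smallest $p_i$ and let $H_-=H-a_ia_i^\top$.
  - If $\|a_i\|_{H_-^{-1}}\le1$, delete the row and then call Shift$(p_ia_i)$.
  - Otherwise *halve* the row, replacing it by $(a_i/2,\,2p_i)$.
- **Cut**$(s)$. Let $v=s/(4\|s\|_*)$. Call Shift$(-v)$, insert the row $(2v,1/2)$, and call Repair.
- **Push**$(n,z)$. Call Shift$\big(z(n/\beta_j-\gamma_j\theta)\big)$, and then call Repair.

A cut is *admissible* if $s\neq0$ and $\langle s,u-\mu\rangle\le\frac12\|s\|_*$ for all $u\in\mathcal K$.

**Lemma 3.1 (Cuts).** An admissible cut on a ready model leaves it ready, preserves $\theta$, and lowers $\Psi(u)$ by at least $3/32$ for every $u\in\mathcal K$.

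A model responds to a point $y$ by projecting it onto an ellipsoid around $\mu$. We call $(x,n)$ a *proposal* for $y$ if
$$\|n\|\le1,\qquad \|x-\mu\|_H\le\tfrac12,\qquad \langle n,y-x\rangle=\|y-x\|,\qquad \langle n,x-\mu\rangle\ge\tfrac14\|n\|_* .\tag{2}$$

**Lemma 3.2 (Proposals).** Consider a bounded model with $H\preceq\Lambda_j\mathrm I$. Every $y\in\mathbb B(1)$ has a proposal. It can be computed in $O(d^2\log\Lambda_j)$ operations from $H$ and the matrices $(\mathrm I+\lambda H)^{-1}$, where $\lambda$ ranges over the powers of two in $(1/(2\Lambda_j),4]$.

A push is *admissible* if the model is bounded, $n$ belongs to a proposal $(x,n)$, and $z\in[0,1]$ satisfies $z\|n\|_*\le\beta_j/8$.

**Lemma 3.3 (Pushes).** An admissible push on a ready model with $m+d\le M_j$ leaves it ready. For every $u\in\mathcal K$, the new potential $\Psi'$ satisfies
$$z\langle n,u-x\rangle+\beta_j\big(\Psi'(u)-\Psi(u)\big)\le z\Big(2^{-j}-\tfrac18\|n\|_*\Big),\tag{3}$$
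where the norm is the one in force before the push.

**Lemma 3.4 (Stability).** Start from the empty level-$j$ model and apply admissible cuts and pushes in any order. Between these operations the model is ready, and for all $u\in\mathcal K$,
$$\|\theta\|\le\Theta_j,\qquad m+d\le M_j,\qquad H\preceq\Lambda_j\mathrm I,\qquad -\frac{M_j}2\le\Psi(u)\le2\Theta_j+\frac{M_j}{16}.$$
The total number of iterations of Repair is at most twice the number of cuts.

### 3.2 Tracker: Algorithm Description

The term $-\gamma_j\theta$ in a push keeps the slope of $\beta_j\Psi$ at most $128M_j=\widetilde O(d)$. Its cost is the term $2^{-j}$ in (3). Finer levels, with larger $j$, have a smaller cost but a tighter limit on the size of a push. The Tracker therefore fills fine levels first and passes the remaining weight to coarser ones. Whenever a level is filled, the negative term in (3) covers the cost of the next coarser level.

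A pointer $\ell$ marks the finest level in use. It advances by at most one per round and retreats after every cut, which limits the number of oracle calls.

**Algorithm 2 (Tracker).** Start with $J$ empty models and $\ell=0$. On input $y_t$:

1. If some model $j\in\{1,\dots,\ell\}$ is not bounded, cut it. Use $s=\mu$ if $\|\mu\|>1$, and otherwise use $s=a_i$ for a row with $p_i>1$. Then set $\ell=j-1$ and repeat this step.
2. For $1\le j\le\ell$, compute a proposal $(x^j,n^j)$ of model $j$ for $y_t$. Set $c_j=\beta_j/(8\|n^j\|_*)\in(0,\infty]$, using the norm of model $j$. Also set $x^0=0$, $n^0=y_t/\|y_t\|$ (zero if $y_t=0$), and $c_0=\infty$.
3. For $j=\ell,\dots,0$, set $\omega_j=\min\{c_j,\ 1-\sum_{j<i\le\ell}\omega_i\}$.
4. Query the oracle at $x=\sum_{j=0}^\ell\omega_jx^j$. If it returns $s$, pick $j\in\{0,\dots,\ell\}$ maximizing $\langle s,x^j\rangle$, apply Cut$(s)$ to model $j$, set $\ell=j-1$, and return to step 1. (We show that $j\ge1$.)
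5. Output $w_t=x$ and $n_t=\sum_{j=0}^\ell\omega_jn^j$. Receive $\alpha_t$.
6. For $1\le j\le\ell$, apply Push$(n^j,\alpha_t\omega_j)$ to model $j$. Set $\ell=\min\{\ell+1,J\}$.

### 3.3 Projection Guarantee

**Theorem 3.5 (Guarantee of the Tracker).** Under Assumption 2.1, run the Tracker for any number of rounds on arbitrary, possibly adaptive, inputs. Its outputs satisfy $w_t\in\mathcal K$ and $\|n_t\|\le1$. For every interval $I=\{t_1,\dots,t_2\}$ and all comparators $u_t\in\mathcal K$,
$$\sum_{t\in I}\alpha_t\delta_t(u_t)\le|I|\,2^{-J}+CdL+CdJ(J+L)\big(P_I+\mathbf 1\{t_1>1\}\big).\tag{4}$$
Any $b$ consecutive rounds use at most $2b+J-1$ oracle calls. The first $t$ rounds use at most $2t$ calls and $O\big(td^2J(J+\log(\kappa d))\big)$ other operations.

The proof is in Appendix C.

## 4 Projection-Free OCO via Online Projection

### 4.1 Overview of Reduction

**Algorithm 3.** Let $\mathcal A$ be any online linear learner on $\mathbb B(1)$. In round $t$:

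1. Pass the output $y_t$ of $\mathcal A$ to the Tracker, and obtain $(w_t,n_t)$.
2. Play $w_t$ and observe $g_t$.
3. Send $\alpha_t=\|g_t\|$ to the Tracker, and send the loss vector $\widetilde g_t=g_t+\alpha_tn_t$ to $\mathcal A$.

### 4.2 Guarantees of Reduction

**Lemma 4.1 (Transfer of regret).** Algorithm 3 satisfies $\|\widetilde g_t\|\le2\|g_t\|$ and
$$\langle g_t,w_t-u\rangle\le\langle\widetilde g_t,y_t-u\rangle+\alpha_t\delta_t(u)\qquad\text{for all }u\in\mathcal K.\tag{5}$$
Inequality (5) also holds with the choice $\alpha_t=1$.

Every regret bound for $\mathcal A$ thus carries over to $\mathcal K$ at the additive cost (4). Bounds of the next kind are known for the ball (Zhang et al., 2018; Cutkosky, 2020). We include a short proof to obtain both forms from one learner.

**Lemma 4.2 (Learning on the ball).** There is a deterministic learner on $\mathbb B(1)$ that uses $O(d\log T)$ operations per round and has the following property. For all loss vectors $\widetilde g_t\in\mathbb B(2)$, comparators $u_t\in\mathbb B(1)$ and intervals $I\subseteq[T]$,
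$$\sum_{t=1}^T\langle\widetilde g_t,y_t-u_t\rangle\le C\sqrt{T(1+P_{[T]})},$$
$$\sum_{t\in I}\langle\widetilde g_t,y_t-u_t\rangle\le C\sqrt{(P_I+\log T)\sum_{t\in I}\|\widetilde g_t\|^2}+C(P_I+\log T).$$

**Theorem 4.3 (Main guarantee).** Let Assumptions 2.1 and 2.2 hold, and run Algorithm 3 with the learner of Lemma 4.2. All iterates lie in $\mathcal K$. Simultaneously for all comparator sequences in $\mathcal K$, with $P=P_{[T]}$,
$$\mathrm{Reg}_{[T]}\le CG\Big(\sqrt{RT(R+P)}+R\,dL+P\,dJ(J+L)\Big).\tag{6}$$
On every interval $I\subseteq[T]$, they also satisfy
$$\mathrm{Reg}_I\le C\sqrt{R\,(P_I+R\log T)\,V_I}+CG\,dJ(J+L)(R+P_I).\tag{7}$$
The algorithm makes at most $2T$ oracle calls in total and at most $J+1$ in any round. It uses $O(d^2T\log T\log(\kappa dT))$ other operations.

### 4.3 Comparison and Additional Results

**Fixed comparators.** For $P=0$, the bound (6) is $O(GR(\sqrt T+dL))$. When $T\ge d$, this is at most a constant times (1), because $L=O(\kappa)$. When $T<d$, the trivial bound $2GRT$ is already at most a constant times (1). The running time in Mhammedi (2024) is $\widetilde O(d^2T)$ plus the cost of $\widetilde O(\sqrt T)$ matrix inversions. Our algorithm needs only rank-one updates.

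**Adaptive regret.** With $G=R=1$ and $P_I=0$, the bound (7) gives regret $O(\sqrt{|I|\log T})+\widetilde O(d)$ on every interval.

**Curved losses.** The Tracker also preserves strong convexity. Let $G=R=1$, let each $f_t$ be $\lambda$-strongly convex, and take $\alpha_t=1$. The function $\phi_t(y)=\langle g_t,y\rangle+\frac\lambda2\|y-w_t\|^2$ is $(1+2\lambda)$-Lipschitz on $\mathbb B(1)$. With $\widetilde\phi_t=\phi_t+(1+2\lambda)\langle n_t,\cdot\rangle$, we get
$$f_t(w_t)-f_t(u)\le\phi_t(w_t)-\phi_t(u)\le\widetilde\phi_t(y_t)-\widetilde\phi_t(u)+(1+2\lambda)\delta_t(u).$$
Static and dynamic bounds for strongly convex losses on a ball therefore transfer as well.

## 5 Minimax Regret under an Oracle Budget

Consider possibly randomized learners that always play in $\mathcal K$ and make at most $q$ oracle calls per round. Let $\mathcal R(T,P,q)$ be their minimax expected regret, measured in the losses $f_t$, against the best comparator sequence of path length at most $P$. The worst case is over sets, oracles and losses that satisfy our assumptions with the given $d,\kappa$ and with $G=R=1$.

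**Theorem 5.1.** For every integer $q\ge2J$,
$$\mathcal R(T,P,q)\le C\min\Big\{T,\ \sqrt{T(1+P)}+\frac dq\big(L+PJ(J+L)\big)\Big\}.$$
For every integer $q\ge1$, if $\kappa\ge\sqrt d$ and $4(q+1)T\le e^{d/128}$, then
$$\mathcal R(T,P,q)\ge c\min\Big\{T,\ \sqrt{T(1+P)}+\frac dq(1+P)\Big\}.$$
The lower bound holds for linear losses chosen in advance and allows unlimited computation.

The condition $\kappa\ge\sqrt d$ covers the range in which the leading term of (1) improves on $\kappa\sqrt T$. For the lower bound, we place exponentially many independent search problems in a single convex set. The learner faces a new one whenever the comparator moves. The proof is in Appendix E.

## 6 Conclusion and Future Work

With a separation oracle, the optimal dynamic regret is attainable up to an additive term $\widetilde O(d(1+P))$. This term is necessary, up to logarithms, in the range of Theorem 5.1. We have not determined the exact logarithmic factors or the optimal path term for $\kappa<\sqrt d$. Our time bound is amortized and assumes exact arithmetic. Our method also stores matrices, so it does not settle the question in Mhammedi (2024) about avoiding them.

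## A Organization of the Appendix

Appendix B analyzes a single model. Appendix C combines the levels to prove Theorem 3.5. Appendix D proves Theorem 4.3, and Appendix E proves Theorem 5.1.

## B Analysis of a Single Model

Throughout this appendix, $u\in\mathcal K$ is arbitrary. We omit the level index from $\beta,M,\gamma,\Theta$ and $\Lambda$.

### B.1 Structural Results

**Lemma B.1.**

(a) Shift$(v)$ adds $v$ to $\theta$ and adds $\langle v,\mu-u\rangle+\frac12\|v\|_*^2$ to $\Psi(u)$, where $\mu$ is the old center. It preserves validity if $\|v\|_*\le p_i$ for all $i$.

(b) Inserting a row $(a,p)$ adds $pa$ to $\theta$ and adds $p\langle a,\mu-u\rangle-p^2/2+1/16$ to $\Psi(u)$. Deleting the row has the opposite effect.

(c) On a valid model, Repair terminates with a ready model. It preserves $\theta$ and does not increase $\Psi(u)$. Each halving multiplies $\det H$ by at most $5/8$.

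**Proof.** (a) Let $\Delta=H^{-1}v$. Then $\theta$ increases by $H\Delta=v$, and $E$ increases by $2\langle\theta,\Delta\rangle+\|v\|_*^2$. The term $\langle\theta,\mu-u\rangle$ increases by $\langle\theta,\Delta\rangle+\langle v,\mu-u\rangle+\|v\|_*^2$. This gives the formula for $\Psi$.

The quantities $p_i+\langle a_i,u-\mu\rangle$ do not change. Since $a_ia_i^\top\preceq H$, we have $|\langle a_i,\Delta\rangle|\le\|\Delta\|_H=\|v\|_*$. Each $p_i$ therefore stays nonnegative.

(b) This follows from the definitions, since $\mu$ does not change.

(c) Let $(a,p)$ be the selected row, so $0\le p<1/4$.

Suppose that it is deleted. The subsequent shift has norm $p\|a\|_{H_-^{-1}}\le p$, and every remaining $p_i$ is at least $p$. By (a) and (b), validity and $\theta$ are preserved, and $\Psi(u)$ changes by
$$\frac{p^2}2-\frac1{16}+\frac{p^2}2\|a\|_{H_-^{-1}}^2\le p^2-\frac1{16}\le0.$$

Suppose instead that it is halved. Then $\theta$, $\mu$ and $m$ are unchanged and $E$ does not decrease, so $\Psi(u)$ does not increase. The new row is valid because
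$$2p+\tfrac12\langle a,u-\mu\rangle\le2p+\tfrac12(1-p)\le1.$$
With $h=\|a\|^2_{H_-^{-1}}>1$, the determinant is multiplied by $(1+h/4)/(1+h)\le5/8$.

Only finitely many rows can be deleted, and deletions do not increase the determinant. Since $\det H\ge d^d$, the number of halvings is also finite. ∎

**Lemma B.2.** Every valid model satisfies
$$\|\theta\|_*^2\le E,\qquad \langle\theta,u-\mu\rangle\le\frac{m+d}4,\qquad \Psi(u)\ge-\frac{m+d}2 .$$

**Proof.** For every $v$, Cauchy–Schwarz gives
$$\langle\theta,v\rangle=d\langle\mu,v\rangle+\sum_ip_i\langle a_i,v\rangle\le\sqrt E\,\|v\|_H,$$
which is the first claim. Validity and $\|u\|\le1$ give
$$\langle\theta,u-\mu\rangle\le d(\|\mu\|-\|\mu\|^2)+\sum_i(p_i-p_i^2).$$
The second claim follows from $x-x^2\le1/4$. The same inequality yields
$$\Psi(u)\ge d\big(\tfrac12\|\mu\|^2-\|\mu\|\big)+\sum_i\big(\tfrac12p_i^2-p_i\big)\ge-\frac{m+d}2.\qquad∎$$

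### B.2 Progress from a Cut (Proof of Lemma 3.1)

We have $\|v\|_*=1/4$, so the shift preserves the validity of a ready model. Admissibility gives $\langle v,u-\mu\rangle\le1/8$. The new center $\mu'$ satisfies $\langle v,\mu-\mu'\rangle=1/16$. Hence $\frac12+\langle2v,u-\mu'\rangle\le\frac78$, and the inserted row is valid.

The shift and the insertion change $\theta$ by $-v$ and $v$, respectively. Together they change $\Psi(u)$ by
$$\Big(-\langle v,\mu-u\rangle+\frac1{32}\Big)+\Big(\langle v,\mu'-u\rangle-\frac18+\frac1{16}\Big)=-\frac3{32}.$$
Lemma B.1(c) handles the final call to Repair. ∎

### B.3 Computing a Proposal (Proof of Lemma 3.2)

If $\|y-\mu\|_H\le1/2$, return $(y,0)$. Otherwise define
$$x(\lambda)=\mu+(\mathrm I+\lambda H)^{-1}(y-\mu),\qquad \rho(\lambda)=\|x(\lambda)-\mu\|_H.$$
Working in an eigenbasis of $H$ gives three facts:

- $\rho(2\lambda)\ge\rho(\lambda)/2$ for all $\lambda>0$;
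- $\rho(\lambda)\ge\rho(0)/2>1/4$ for $\lambda\le1/\Lambda$;
- $\rho(4)\le\|y-\mu\|\max_{h\ge1}\sqrt h/(1+4h)\le1/2$, since $\|y-\mu\|\le2$.

Take the smallest grid value $\lambda$ with $\rho(\lambda)\le1/2$, which exists by the third fact. If it is the first grid value, the second fact gives $\rho(\lambda)>1/4$. Otherwise the first fact gives the same conclusion.

Put $x=x(\lambda)$ and $v=H(x-\mu)\neq0$, and let $n=v/\|v\|$. Since $y-x=\lambda v$, we have $\langle n,y-x\rangle=\|y-x\|$. Moreover,
$$\langle n,x-\mu\rangle=\frac{\rho(\lambda)^2}{\|v\|}=\rho(\lambda)\|n\|_*\ge\tfrac14\|n\|_*.$$
Thus (2) holds. There are $O(\log\Lambda)$ grid values, and each takes $O(d^2)$ operations to test. ∎

### B.4 Cost of a Push (Proof of Lemma 3.3)

Let $v=z(n/\beta-\gamma\theta)$. Boundedness and Lemma B.2 give $\|\theta\|_*^2\le E\le m+d\le M$. Hence $\|v\|_*\le1/8+\gamma\sqrt M\le1/4$. The shift therefore preserves validity, and Repair makes the model ready without increasing the potential.

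We have $\frac12\|v\|_*^2\le z^2\|n\|_*^2/\beta^2+z^2\gamma^2M$. By Lemmas B.1 and B.2,
$$\beta\big(\Psi'(u)-\Psi(u)\big)\le z\langle n,\mu-u\rangle+\frac{z^2\|n\|_*^2}\beta+z\beta\Big(\frac{\gamma M}4+\gamma^2M\Big).$$
Admissibility bounds the middle term by $z\|n\|_*/8$. The last term is at most $z\beta/256=z2^{-j}$. Add $z\langle n,u-x\rangle$ to both sides and use $\langle n,\mu-x\rangle\le-\|n\|_*/4$ from (2). This gives (3). ∎

### B.5 Size of a Model (Proof of Lemma 3.4)

The empty model satisfies all the claims. Assume that they hold before an operation. By Lemmas 3.1 and 3.3, the model is ready afterwards. It has gained at most one row, so $m\le M-d+1$.

**The slope.** A cut preserves $\theta$. A push replaces it by $(1-z\gamma)\theta+z\gamma\,\Theta n$, which is a convex combination of points in $\mathbb B(\Theta)$. Thus $\|\theta\|\le\Theta$.

**An upper bound on the determinant.** Apply validity of row $i$ at the point $a_i/(\kappa\|a_i\|)\in\mathcal K$. This gives $\langle a_i,\mu\rangle\ge p_i-1+\|a_i\|/\kappa$. Multiply by $p_i\ge1/4$ and sum over $i$:
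$$\frac1{4\kappa}\sum_i\|a_i\|-\frac m4\le\sum_ip_i\langle a_i,\mu\rangle=\langle\theta,\mu\rangle-d\|\mu\|^2\le\frac{\Theta^2}{4d}.$$
Hence $\sum_i\|a_i\|\le\kappa(\Theta^2/d+M)$. In particular, $H\preceq\Lambda\mathrm I$.

Let $\sigma_1,\dots,\sigma_d$ be the singular values of the matrix with rows $a_i$, padded with zeros if necessary. The triangle inequality for the nuclear norm gives $\sum_k\sigma_k\le\sum_i\|a_i\|$. By the AM–GM inequality,
$$\det(H/d)\le\prod_{k=1}^d\Big(1+\frac{\sigma_k}{\sqrt d}\Big)^2\le\Big(1+\frac\kappa{\sqrt d}\Big(\frac{\Theta^2}{d^2}+\frac Md\Big)\Big)^{2d}.\tag{8}$$

**A lower bound on the determinant.** Just after a row is inserted or halved, its vector $a$ satisfies $\|a\|^2_{H_-^{-1}}\ge1/4$, where $H_-$ is the matrix $H$ without that row. Order the current rows by the time of their last insertion or halving, and put $H_i=d\,\mathrm I+\sum_{k<i}a_ka_k^\top$.

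At that time for row $i$, all earlier rows were present with their current vectors. Thus $H_i\preceq H_-$, and so $\|a_i\|^2_{H_i^{-1}}\ge1/4$. The matrix determinant lemma gives
$$\det(H/d)=\prod_{i=1}^m\big(1+\|a_i\|^2_{H_i^{-1}}\big)\ge(5/4)^m.\tag{9}$$

**The number of rows.** Let $Z=j+L\ge2$. Then $\Theta^2/d^2+M/d\le4^j(128Z)^2$, so (8) and (9) imply
$$m\log_2(5/4)\le2d\,(L+2j+14+2\log_2Z)\le22\,dZ.$$
Since $\log_2(5/4)>0.32$, we obtain $m\le69\,dZ$. Hence $m+d\le M$.

**The potential.** The lower bound follows from Lemma B.2. Cuts and repairs do not increase $\Psi(u)$. After the shift by $v$ in a push, the potential equals
$$\langle\theta+v,\mu-u\rangle-\frac E2+\frac m{16}+\frac12\|v\|_*^2,$$
written in terms of the model before the push. We have $\|\theta+v\|\le\Theta$, $\|\mu-u\|\le2$ and $\|v\|_*\le1/4$. The expression is therefore at most $2\Theta+M/16$. This completes the induction.

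**The number of repairs.** Each cut inserts one row, so there are no more deletions than cuts. An insertion multiplies $\det(H/d)$ by $5/4$, a halving multiplies it by at most $5/8$, and a deletion does not increase it. This determinant starts at $1$ and is always at least $1$. Hence there are no more halvings than cuts. ∎

## C Tracker Analysis: Proof of Theorem 3.5

### C.1 Feasibility and Oracle Calls

In step 1, the chosen vector satisfies $\langle s,u-\mu\rangle<0$ for all $u\in\mathcal K$. This follows from $\|u\|\le1<\|\mu\|$ in the first case, and from validity and $p_i>1$ in the second. These cuts are admissible.

The weights $\omega_j$ are nonnegative and sum to one. In step 4, the chosen index therefore satisfies $\langle s,x^j\rangle\ge\langle s,x\rangle>\langle s,u\rangle$ for all $u\in\mathcal K$. Taking $u=0$ shows that $j\ge1$. By (2),
$$\langle s,u-\mu\rangle\le\langle s,x^j-\mu\rangle\le\tfrac12\|s\|_*,$$
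so this cut is also admissible. The pushes are admissible because step 1 ensures boundedness and $\alpha_t\omega_j\le\min\{1,c_j\}$. By induction, Lemmas 3.1–3.4 apply throughout the run.

Every cut lowers $\ell$ by at least one. If $\ell=0$, the query is $0\in\mathcal K$ and is accepted. Each round therefore ends, and its output $w_t$ has been accepted by the oracle. Also $\|n_t\|\le1$ by convexity.

The pointer rises by at most one at the end of each round. Any $b$ consecutive rounds thus contain at most $J+b-1$ cuts, and the first $t$ rounds contain at most $t-1$. Every oracle call either causes a cut or produces the round's output. This proves both bounds on the number of calls.

### C.2 Error in One Round

Let $\Psi_j$ be the potential of model $j$, and define
$$\Phi(u)=2^{1-\ell}+\sum_{j=1}^J\beta_j\Psi_j(u).$$
Write $\Phi_t$ for this function at the start of round $t$. We claim that
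$$\alpha_t\delta_t(u)\le\Phi_t(u)-\Phi_{t+1}(u)+2^{-J}\qquad\text{for all }u\in\mathcal K.\tag{10}$$

A cut at level $j$ lowers $\beta_j\Psi_j(u)$ by at least $24\cdot2^{-j}$. The accompanying move of the pointer raises $2^{1-\ell}$ by at most $4\cdot2^{-j}$. Hence steps 1–4 do not increase $\Phi(u)$.

Now take the pointer, weights and proposals as they stand in step 5. Convexity of the norm and the identities $\langle n^j,y_t-x^j\rangle=\|y_t-x^j\|$ give
$$\delta_t(u)\le\sum_{j=0}^\ell\omega_j\big(\|x^j-y_t\|+\langle n^j,u-y_t\rangle\big)=\sum_{j=0}^\ell\omega_j\langle n^j,u-x^j\rangle.$$
Let $k$ be the smallest index with $\omega_k>0$, so that $\sum_j\omega_j2^{-j}\le2^{-k}$. Apply (3) for $j\ge1$, and use $\langle n^0,u-x^0\rangle\le1$ for $j=0$. We obtain
$$\alpha_t\delta_t(u)+\sum_{j=1}^\ell\beta_j\big(\Psi_j'(u)-\Psi_j(u)\big)\le\alpha_t\Big(2^{-k}-\frac18\sum_{j=1}^\ell\omega_j\|n^j\|_*\Big).\tag{11}$$
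There are three cases.

- **$k<\ell$.** Some weight remained after level $k+1$, so $\omega_{k+1}=c_{k+1}<\infty$. Then $\frac18\omega_{k+1}\|n^{k+1}\|_*=\beta_{k+1}/64=2^{1-k}$, and the right side of (11) is nonpositive.
- **$k=\ell<J$.** The right side is at most $2^{-\ell}$. This equals the decrease of $2^{1-\ell}$ in step 6.
- **$k=\ell=J$.** The right side is at most $2^{-J}$.

Step 6 never increases $2^{1-\ell}$, so (10) holds in every case.

### C.3 Moving Comparators

By Lemma 3.4, the affine function $\Phi_t$ has Lipschitz constant at most
$$\sum_{j=1}^J\beta_j\Theta_j=128\sum_{j=1}^JM_j\le CdJ(J+L).$$
The same lemma gives, for $u\in\mathcal K$,
$$\Phi_t(u)\ge-\frac12\sum_{j=1}^J\beta_jM_j\ge-CdL,\qquad \Phi_t(u)\le2+264\sum_{j=1}^JM_j\le CdJ(J+L).$$
In the first round we have the sharper value $\Phi_1\equiv2$. Summing (10) at $u=u_t$ yields
$$\sum_{t\in I}\alpha_t\delta_t(u_t)\le|I|2^{-J}+\Phi_{t_1}(u_{t_1})-\Phi_{t_2+1}(u_{t_2})+\sum_{t=t_1+1}^{t_2}\big(\Phi_t(u_t)-\Phi_t(u_{t-1})\big).$$
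Substituting the bounds above proves (4).

### C.4 Computational Cost

Let $\mathcal L=J+\log(\kappa d)$. Each model has $O(d\mathcal L)$ rows, and $\log\Lambda_j=O(\mathcal L)$. For each model, we store $H$, $H^{-1}$ and the $O(\mathcal L)$ inverses used in Lemma 3.2.

An insertion, deletion or halving changes $H$ by a rank-one matrix and keeps it positive definite. The Sherman–Morrison formula therefore updates all stored inverses in $O(d^2\mathcal L)$ operations. A shift or a proposal has the same cost. The test in Repair is equivalent to $\|a_i\|_*^2\le1/2$ and costs $O(d^2)$.

The first $t$ rounds contain at most $t$ cuts, $2t$ iterations of Repair, $2tJ$ proposals and $tJ$ pushes. Their total cost is $O(tJd^2\mathcal L)$, which also covers initialization and the checks in step 1. ∎

## D OCO Analysis: Proof of Theorem 4.3

### D.1 Transfer of Regret (Proof of Lemma 4.1)

The norm bound follows from $\|n_t\|\le1$. Whenever $\alpha_t\ge\|g_t\|$,
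$$\langle g_t,w_t-u\rangle\le\langle g_t,y_t-u\rangle+\alpha_t\|w_t-y_t\|=\langle g_t+\alpha_tn_t,y_t-u\rangle+\alpha_t\delta_t(u).\qquad∎$$

### D.2 Learning on the Ball (Proof of Lemma 4.2)

We use a grid of step sizes as in Zhang et al. (2018). We aggregate by the rule of Gaillard et al. (2014), with the weight sharing of Herbster and Warmuth (1998).

Let $N=\lceil\frac12\log_2T\rceil$ and $\eta_k=2^{k-N-3}$ for $1\le k\le N$. Expert $k$ starts at $y_{1,k}=0$, and $y_{t+1,k}$ is the projection of $y_{t,k}-\eta_k\widetilde g_t$ onto $\mathbb B(1)$. Starting from $\pi_{1,k}=2^{-k}$, define
$$y_t=\frac{\sum_k\pi_{t,k}\eta_ky_{t,k}}{\sum_k\pi_{t,k}\eta_k},\qquad \xi_{t,k}=\langle\widetilde g_t,y_t-y_{t,k}\rangle,\qquad \pi_{t+1,k}=\pi_{t,k}(1+\eta_k\xi_{t,k})+\frac{2^{-k}}T.$$
We have $|\eta_k\xi_{t,k}|\le1/2$ and $\sum_k\pi_{t,k}\eta_k\xi_{t,k}=0$. The total weight thus grows by at most $1/T$ per round, and $2^{-k}/T\le\pi_{t,k}\le2$ for all $t\le T+1$.

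Fix $I=\{t_1,\dots,t_2\}$ and let $W=\sum_{t\in I}\|\widetilde g_t\|^2$. The update implies $\pi_{t_1,k}\prod_{t\in I}(1+\eta_k\xi_{t,k})\le2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\sum_{t\in I}\xi_{t,k}\le\frac{\log(2/\pi_{t_1,k})}{\eta_k}+4\eta_kW.$$
Projection is nonexpansive, so
$$2\eta_k\langle\widetilde g_t,y_{t,k}-u_t\rangle\le\|y_{t,k}-u_t\|^2-\|y_{t+1,k}-u_t\|^2+\eta_k^2\|\widetilde g_t\|^2.$$
On the unit ball, $\|y-u\|^2$ is at most $4$ and is $4$-Lipschitz in $u$. The differences of squares therefore sum over $I$ to at most $4+4P_I$. Combining the two estimates gives, for every $k$,
$$\sum_{t\in I}\langle\widetilde g_t,y_t-u_t\rangle\le\frac{2+2P_I+\log(2/\pi_{t_1,k})}{\eta_k}+\frac92\eta_kW.\tag{12}$$

For $I=[T]$, take $k=\min\{N,1+\lfloor\frac12\log_2(1+P_I)\rfloor\}$. Since $1+P_I\le2T$, the step $\eta_k$ is within a constant factor of $\sqrt{(1+P_I)/T}$. The numerator in (12) is $O(1+P_I)$, and $W\le4T$. This proves the first bound.

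For general $I$, the numerator is $O(A)$ for every $k$, where $A=P_I+\log T$. The number $\min\{1,\sqrt{A/W}\}$, read as $1$ when $W=0$, lies in $[c/\sqrt T,1]$. Some $\eta_k$ is within a constant factor of it. For that $k$, (12) is $O(\sqrt{AW}+A)$. ∎

### D.3 Main Regret Bound

Sum (5) over $I$ with $u=u_t$. Bound the linear terms by Lemma 4.2, using $\sum_{t\in I}\|\widetilde g_t\|^2\le4V_I$. Bound the error terms by Theorem 3.5, using $|I|2^{-J}\le1$. This proves (6) and (7) for $G=R=1$. The general case follows by applying the result to $\mathcal K/R$ and $g_t/G$. Feasibility and the bounds on calls and operations follow from Theorem 3.5 and Lemma 4.2. ∎

## E Oracle Budgets: Proof of Theorem 5.1

### E.1 Upper Bound

Let $b=\lfloor(q-J+1)/2\rfloor$. Since $q\ge2J$, we have $b\ge\max\{1,q/4\}$. In round $t$, give $y_t$ to the Tracker $b$ times, each time with weight $1$. This takes at most $2b+J-1\le q$ calls. Let $(w_t,n_t)$ be the average of the $b$ outputs. Play $w_t\in\mathcal K$ and send $g_t+n_t$ to the learner of Lemma 4.2.

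The error $\delta_t(u)$ of the averaged pair is at most the average of the $b$ errors. Repeating each comparator $b$ times does not change the path length. Applying (4) to all $bT$ rounds of the Tracker gives
$$\sum_{t=1}^T\delta_t(u_t)\le1+\frac{Cd}b\big(L+PJ(J+L)\big).$$
Inequality (5) with $\alpha_t=1$ and Lemma 4.2 now give the second term of the minimum. The regret is also always at most $2T$. ∎

### E.2 Lower Bound

Let $S=1+\lfloor P/2\rfloor\ge(1+P)/3$. A sequence in $\mathbb B(1)$ with at most $S$ constant pieces has path length at most $P$.

**The statistical term.** We recall the argument of Zhang et al. (2018). Take $\mathcal K=\mathbb B(1)$, and let each $g_t$ be a fixed unit vector multiplied by an independent random sign. Every learner has expected loss zero. Split the rounds into $S'=\min\{S,T\}$ blocks of length at least $\lfloor T/S'\rfloor$, and use the best comparator in each block. Khintchine's inequality gives
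$$\mathcal R(T,P,q)\ge c\min\{T,\sqrt{T(1+P)}\}.\tag{13}$$

It remains to prove a lower bound of $c\min\{T,d(1+P)/q\}$, since the larger of two lower bounds is at least half their sum. Put
$$D=\lfloor d/2\rfloor,\qquad B=\Big\lfloor\frac D{8(q+1)}\Big\rfloor,\qquad N=\lfloor e^{d/128}\rfloor\ge4(q+1)T.$$
If $B=0$, then $d/q=O(1)$ and (13) suffices. Assume from now on that $B\ge1$, so that $B\ge cd/q$ and $D\ge16$.

**The feasible set.** Each search problem hides a string of signs, as in classical offline lower bounds (Nemirovsky and Yudin, 1983; Braun et al., 2017).

Choose unit vectors $e_1,\dots,e_N\in\mathbb R^{d-D}$ with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability. Indeed, by Hoeffding's inequality each pair fails with probability at most $e^{-d/64}$, and $\binom N2e^{-d/64}<1$.

Draw independent uniform signs $\sigma_{ik}$ for $i\le N$ and $k\le D$. Let $\mathcal K_\sigma$ consist of the pairs $(x,z)\in\mathbb R^{d-D}\times\mathbb R^D$ with $\|x\|\le1$, $\|z\|_\infty\le D^{-1/2}$ and
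$$\sqrt D\,\sigma_{ik}z_k\ge10\langle e_i,x\rangle-9\qquad\text{for all }i,k.\tag{14}$$
Call $i$ *active* at $x$ if $\langle e_i,x\rangle>0.8$. For an inactive index, the bound on $z$ implies (14). At most one index is active at any $x$ with $\|x\|\le1$, because $\|e_i+e_{i'}\|\le\sqrt{2.5}<1.6$ for $i\ne i'$.

The points $v_i=(e_i,\sigma_i/\sqrt D)$ belong to $\mathcal K_\sigma$, and $\mathbb B(D^{-1/2})\subseteq\mathcal K_\sigma\subseteq\mathbb B(\sqrt2)$. Since $\kappa\ge\sqrt d\ge\sqrt{2D}$, the set $\mathcal K_\sigma/\sqrt2$ satisfies Assumption 2.1 with $R=1$ and $r=1/\kappa$. We compute the regret on $\mathcal K_\sigma$; rescaling divides it by $\sqrt2$.

**The oracle.** The oracle first checks the two norm constraints, which do not involve $\sigma$. If they hold and no index is active, it accepts. If $i$ is active, it scans the constraints (14) for $k=1,\dots,D$. It returns the normal of the first violated constraint, and accepts if there is none.

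The scan skips any constraint that holds for both values of its sign. For every other constraint that it reaches, it *reads* the sign. The answer depends only on the query and the signs read. A sign read for the first time is uniform given the past, and at least one of its two values ends the scan. Each call therefore reads at most two new signs in conditional expectation.

For the analysis, we also run the oracle on every played point. There are then at most $q+1$ calls per round.

**The losses.** Use $S$ phases of $B$ rounds, truncated at time $T$. In each phase, draw a fresh uniform index $i\le N$, use the loss $(x,z)\mapsto-\langle e_i,x\rangle$, and take $v_i$ as the comparator. In any rounds after the last phase, use zero losses and keep the last comparator. Within a phase, the regret in round $t$ is $1-\langle e_i,x_t\rangle\ge0$, where $(x_t,z_t)$ is the played point.

Fix a phase. Each call reads signs of at most one index. The probability that a sign of $\sigma_i$ was read before the phase is thus at most $(q+1)T/N\le1/4$. During the phase, the expected number of newly read signs is at most $2(q+1)B\le D/4$. By Markov's inequality, this number reaches $D$ with probability at most $1/4$. With probability at least $1/2$, some sign of $\sigma_i$ is therefore still unread when the phase ends.

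Suppose that a played point has $\langle e_i,x_t\rangle>0.9$. The right side of (14) is then positive, so the scan skips no constraint. The point is feasible, so the scan reads all $D$ signs. Hence, on the event above, every round of the phase has regret at least $1/10$.

Summing over the phases gives expected regret at least
$$\frac1{20}\min\{T,SB\}\ge c\min\{T,d(1+P)/q\}.$$
Some fixed choice of the signs and phase indices attains this bound in expectation over the learner's randomness. Together with (13), this proves the theorem. ∎
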